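\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\nomad}{\textsf{NoMAD}}
\newcommand{\cV}{\mathcal{V}}

\title{A Majority Argument for Robust Model Selection\\ of Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent noise of unknown variance hides the graph of a Gaussian graphical model, but only in part. The main theorem of Zahin, Anguluri, Sankar, Kosut and Dasarathy states that, under an ancestor faithfulness assumption, their algorithm \nomad{} recovers the blocks of the graph up to exchanges of leaves with their neighbors.

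We give a proof of about one page. It rests on a majority principle: if a vertex separates three vertices from one another, then it separates any vertex from at least two of them. One line of the published algorithm needs a correction, which the same principle supplies. The argument also gives the finite sample guarantee. Finally, we show that ancestor faithfulness is more restrictive than intended, and we extend the theorem to almost every model on any graph whose three-vertex blocks consist of cut vertices.
\end{abstract}

\section{Introduction}

A Gaussian graphical model records the conditional independences of a random vector in a graph \cite{lauritzen}, and model selection is the task of learning that graph from data. In practice each coordinate is often measured with its own independent error, of unknown variance. The graph of the measured vector can then be complete even when the underlying graph is sparse. Learning what remains of the underlying graph is the \emph{robust model selection} problem.

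Katiyar, Hoffmann and Caramanis \cite{katiyar} solved this problem for trees. Zahin et al.\ \cite{zahin} took up graphs with cycles and proposed the algorithm \nomad{}, which finds hidden cut vertices by comparing pairs of vertex triplets. Their main theorem \cite[Theorem 3.2]{zahin} asserts its correctness. Their proof, the only one we know, passes through twenty auxiliary statements and two long case analyses. Our contributions are as follows.

\begin{itemize}
\setlength\itemsep{0em}
\item We derive the theorem, under the original assumption, from three short lemmas (Theorem~\ref{thm:main}). One identity replaces both case analyses. The only outside inputs are the global Markov property and the block tree of a graph.
\item We correct the rule by which \nomad{} measures the distance between two hidden vertices. The published rule takes a mode and can fail on trees. We take a median of medians.
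\item We obtain the finite sample guarantee from the same argument (Theorem~\ref{thm:finite}).
\item We show that the original assumption can hold only on trees and biconnected graphs. Our argument does not rely on this. With one extra test, it covers generic models on every graph that avoids a genuine obstruction caused by triangles (Theorem~\ref{thm:generic}).
\end{itemize}

\subsection{Related Work}

For trees, Casanellas, Garrote-L\'opez and Zwiernik \cite{casanellas} viewed each noisy coordinate as a new leaf, which makes the distance methods for latent trees \cite{choi,semple} available. We use this viewpoint throughout. Tandon, Yuan and Tan \cite{tandon} studied the sample complexity of the tree problem. The algorithm analyzed here, its triplet test and the equivalence class it recovers are due to \cite{zahin}.

Several of our tools come from work on noiseless data. Dress, Huber, Koolen, Moulton and Spillner describe the blocks of a graph through the partitions obtained by isolating one vertex at a time \cite{dress-blocks}. They also compute the cut points of a finite metric, representing each by its vector of distances \cite{dress-cut}. We borrow both descriptions, although our distances need not satisfy the triangle inequality. Sullivant, Talaska and Draisma \cite{trek} determined the generic ranks of covariance submatrices, and Lugosi et al.\ \cite{lugosi} used these ranks to learn graphs. We need that result only for the genericity claim in Theorem~\ref{thm:generic}.

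\section{Preliminaries and Problem Statement}

\textbf{Graph theory.} Let $G=(V,E)$ be a connected graph on $p$ vertices. A vertex $r$ \emph{separates} $x$ and $y$ if it lies on every path between them, possibly as an endpoint. The \emph{branches} at $r$ are $\{r\}$ and the components of $G-r$. Thus $r$ separates two distinct vertices exactly when they lie in different branches at $r$. A \emph{cut vertex} is a vertex with at least three branches, and $A$ denotes the set of cut vertices.

A \emph{block} is the vertex set of a maximal connected subgraph that has no cut vertex of its own. It is \emph{non-trivial} if it has at least three vertices, and $G$ is \emph{biconnected} if $V$ is a block. Let $\overline G$ be the graph obtained by completing every block to a clique. It has the same blocks as $G$.

\begin{fact}[Block tree; see, e.g., \cite{harary}]\label{fact:tree}
Joining each vertex to the blocks that contain it produces a tree, and $r$ separates $x$ and $y$ in $G$ if and only if $r$ lies between them in this tree. In particular, a non-cut vertex lies in exactly one block, and two distinct vertices share a block if and only if no third vertex separates them.
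\end{fact}

A triplet $U\in\binom V3$ is a \emph{star triplet} with \emph{ancestor} $r$ if its members lie in three different branches at $r$. We allow $r\in U$, so these are the triplets denoted $\cV_{\rm star}\cup\cV_{\rm sep}$ in \cite{zahin}. Equivalently, $r$ is the median of $U$ in the block tree, so the ancestor is unique. Write $\cV_r$ for the set of triplets with ancestor $r$. It is nonempty exactly when $r\in A$.

\medskip
\noindent\textbf{Gaussian graphical models.} Let $\mathbf X\sim\mathcal N(\mathbf 0,\Sigma)$, where the nonzero off-diagonal entries of $K=\Sigma^{-1}$ are the edges of $G$. The \emph{information distance} is $\delta_{xy}\triangleq-\log|\mathrm{corr}(X_x,X_y)|$, which vanishes only for $x=y$. The global Markov property \cite{lauritzen} gives
\begin{equation}\label{eq:markov}
\delta_{xy}=\delta_{xr}+\delta_{ry}\qquad\text{whenever $r$ separates $x$ and $y$.}
\end{equation}
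As is implicit in \cite{zahin}, we take all distances to be finite and $p\ge4$.\footnote{For $p\le3$ there are no two triplets to compare. The trees of each such size form a single equivalence class, and by Proposition~\ref{prop:triangle} a triangle cannot in general be told from a path.}

\subsection{The Robust Model Selection Problem}

We observe $\mathbf Y\sim\mathcal N(\mathbf 0,\Sigma+D)$, where $D$ is unknown, diagonal and nonnegative. Let $d_{xy}$ be the information distances of $\mathbf Y$, and put $\nu_x\triangleq\frac12\log(1+D_{xx}/\Sigma_{xx})$. Then $d_{xx}=0$ and
\begin{equation}\label{eq:noise}
d_{xy}=\delta_{xy}+\nu_x+\nu_y\quad(x\ne y).
\end{equation}
The distance between $X_r$ and $Y_x$ is $\ell_r(x)\triangleq\delta_{rx}+\nu_x$. The goal is to learn from $d$ the following class.

\begin{definition}[Equivalence class \cite{zahin}]
A set $R$ of leaves is \emph{remote} if its members have distinct neighbors. The graph $G_R$ arises by exchanging the name of each leaf in $R$ with that of its neighbor. The class $[G]$ consists of the graphs that have the same blocks as some $G_R$.
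\end{definition}

In \cite{zahin} the list of blocks is displayed as an \emph{articulated set tree}. To output $[G]$ means to output this list for some member of $[G]$.

\subsection{An Identifiability Result}

Some hypothesis is needed before $[G]$ can be recovered, and genericity alone is not enough. The next result, proved in Appendix~\ref{app:ident}, applies to a nonempty open set of precision matrices.

\begin{proposition}\label{prop:triangle}
Suppose that $\{v,a,b\}$ is a three-vertex block, $v$ is not a cut vertex, and $K_{ab}K_{av}K_{bv}<0$. Then $\Sigma+D$ is also the observed covariance of a model on $G$ with the edge $\{a,b\}$ deleted, and this graph is not in $[G]$.
\end{proposition}

\subsection{The \nomad{} Algorithm}\label{sec:algo}

For a triplet $U=\{x,y,z\}$, let $d_x^U\triangleq\frac12(d_{xy}+d_{xz}-d_{yz})$, and define $\delta_x^U$ likewise. Note that $d_x^U+d_y^U=d_{xy}$ and $d_x^U=\delta_x^U+\nu_x$.

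\begin{definition}[TIA test \cite{zahin}]
For triplets $U\neq W$, let $M^{UW}$ be the $3\times3$ matrix with entries $d_{xy}-d_x^U-d_y^W$, for $x\in U$ and $y\in W$. The test $\mathrm{TIA}(U,W)$ passes if every row contains at least two zeros.
\end{definition}

The algorithm has five steps. Appendix~\ref{app:algo} compares them with the published listing.

\begin{enumerate}
\item \textbf{Identify the ancestors.} For each triplet $U$, collect $U$ and all $W$ for which $\mathrm{TIA}(U,W)$ passes. Introduce one ancestor for each distinct collection with more than one member.

\item \textbf{Extend the distances.} Write $x^e$ for the observed copy of $x$. Its distance to an ancestor is $d_x^U$, for any $U\ni x$ in that ancestor's collection. For two ancestors, pick $U$ and $W$ from their collections. Their distance is the median of the three row medians of $M^{UW}$.

\item \textbf{Learn the clusters.} Call the observed copies and the ancestors \emph{points}. Two points are \emph{linked} unless their distance is the sum of their distances to some ancestor different from both. Cluster the observed copies by the set of ancestors to which they are linked. The \emph{leaf cluster} $L_a$ is the cluster for which this set is $\{a\}$.

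\item \textbf{Name the ancestors.} A \emph{candidate} for $a$ is a member of $L_a$ linked to no other member of $L_a$. For each ancestor $a$, choose a candidate $x^e$, delete it, and give $a$ the name $x$. Give each remaining $y^e$ the name $y$.

\item \textbf{Learn the edges.} Let $H$ be the graph of links among the named points. Return its blocks.
\end{enumerate}

\section{Performance Analysis in the Population Setting}

We first suppose that the distances $d_{xy}$ are known exactly. The hypothesis is \cite[Assumption 3.1]{zahin}, except that we impose (i) only when $U\ne W$ and $x\ne y$. This can only weaken it.

\begin{assumption}[Ancestor faithfulness]\label{ass:anc}
For all non-star triplets $U,W$ and all $x\in U$:
\begin{itemize}
\setlength\itemsep{0em}
\item[(i)] if $U\ne W$, then $\delta_x^U+\delta_y^W\ne\delta_{xy}$ for every $y\in W\setminus\{x\}$;
\item[(ii)] $\delta_x^U\ne\delta_{xr}$ for every $r\in V$.
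\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:anc}, for every $D$ and all choices made in Steps 2 and 4, \nomad{} applied to the distances $d_{xy}$ outputs $[G]$.
\end{theorem}

\noindent\textbf{Proof Outline.} Let $S$ have ancestor $r$, and let $x$ be any vertex. Each $y\in S$ proposes the value $d_{xy}-d_y^S$ for $\ell_r(x)$. At most one $y$ shares a branch with $x$, so the majority is right. This shows both that TIA groups the star triplets by ancestor and that Step 2 returns the true distances. The graph of links is then $\overline G$ with one extra leaf at each cut vertex, and Step 4 removes one leaf at each cut vertex. The full proof is in Appendix~\ref{app:main}.

\medskip
Assumption~\ref{ass:anc} is described in \cite{zahin} as failing only on a null set. On many graphs, however, it fails for all parameter values.

\begin{proposition}\label{prop:scope}
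If Assumption~\ref{ass:anc}(i) holds, then $G$ is a tree or is biconnected.
\end{proposition}

Our proof uses (i) only to discard the non-star triplets, and the majority principle suggests another way to do that. Say that a triplet $W$ \emph{passes the screen} if
\begin{itemize}
\setlength\itemsep{0em}
\item[(S1)] for each $x\in V$, at least two of the numbers $d_{xy}-d_y^W$, $y\in W$, have a common value $f(x)$; and
\item[(S2)] some $v\in V$ satisfies $d_{vx}=f(v)+f(x)$ for all $x\ne v$.
\end{itemize}

\begin{assumption}[Block faithfulness]\label{ass:block}
(a) $\delta_{xy}=\delta_{xr}+\delta_{ry}$ only if $r$ separates $x$ and $y$. (b) $\delta_{xy}+\delta_{wz}\ne\delta_{xz}+\delta_{wy}$ for any four distinct vertices of a block.
\end{assumption}

\begin{theorem}\label{thm:generic}
On every connected graph $G$, Assumption~\ref{ass:block} holds for almost every $K$. If it holds and every three-vertex block consists of cut vertices, then \nomad{}, with Step 1 restricted to triplets that pass the screen, outputs $[G]$ for every $D$.
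\end{theorem}

Both statements are proved in Appendix~\ref{app:generic}. Proposition~\ref{prop:triangle} applies to every graph that Theorem~\ref{thm:generic} excludes.

\section{Performance Analysis in the Finite Sample Setting}

Now let $\widehat d$ be computed from the empirical second moments of $n$ independent samples of $\mathbf Y$. Put $\rho_{\min}\triangleq\min_{x,y}|\mathrm{corr}(Y_x,Y_y)|$. We combine the two margin assumptions of \cite[Section 4]{zahin}. The first is read on the vertices of $G$, hidden or not, as it is used in the proofs there.

\begin{assumption}[Margin $\epsilon\in(0,1{]}$]\label{ass:margin}
(a) $|\delta_{xy}-\delta_{xr}-\delta_{ry}|>\epsilon$ whenever $x\ne y$ and $r$ does not separate them. (b) The two sides in Assumption~\ref{ass:anc}(i) differ by more than $\epsilon$.
\end{assumption}

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{ass:margin}, run \nomad{} on $\widehat d$, accepting an equality when its sides differ by at most $\epsilon/4$. There is an absolute constant $C$ such that, for $\tau\in(0,1]$ and $n\ge C(\rho_{\min}\epsilon)^{-2}\log(p^2/\tau)$, the output is $[G]$ with probability at least $1-\tau$.
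\end{theorem}

The proof is in Appendix~\ref{app:finite}. The bound in \cite[Theorem 4.3]{zahin} is at least of order $\kappa^{-1}\log(p^2/\tau)$, where $\kappa=\log\frac{16+z}{16-z}$ and $z=(\rho_{\min}\epsilon)^2$. Since $\kappa\le z/7$, ours is no larger, up to the constant.

\section{Conclusion and Future Directions}

\textbf{Conclusion.} A star triplet determines, by majority, the distance from its ancestor to every observed vertex. This observation and the block tree account for the correctness of \nomad{}.

\medskip
\noindent\textbf{Future Directions.} It remains to describe exactly what can be learned when a three-vertex block contains a non-cut vertex. It would also be useful to remove the dependence on $\rho_{\min}$ by testing only nearby vertices.

\begin{thebibliography}{99}
\small
\bibitem{casanellas} M.~Casanellas, M.~Garrote-L\'opez, and P.~Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472, 2021.

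\bibitem{choi} M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky. Learning latent tree graphical models. \emph{Journal of Machine Learning Research}, 12:1771--1812, 2011.

\bibitem{dress-cut} A.~Dress, K.~T. Huber, J.~Koolen, V.~Moulton, and A.~Spillner. An algorithm for computing cutpoints in finite metric spaces. \emph{Journal of Classification}, 27:158--172, 2010.

\bibitem{dress-blocks} A.~Dress, K.~T. Huber, J.~Koolen, V.~Moulton, and A.~Spillner. Characterizing block graphs in terms of their vertex-induced partitions. arXiv:1402.4277, 2014.

\bibitem{harary} F.~Harary. \emph{Graph Theory}. Addison-Wesley, 1969.

\bibitem{katiyar} A.~Katiyar, J.~Hoffmann, and C.~Caramanis. Robust estimation of tree structured Gaussian graphical models. In \emph{International Conference on Machine Learning}, pages 3292--3300, 2019.

\bibitem{lauritzen} S.~L. Lauritzen. \emph{Graphical Models}. Clarendon Press, 1996.

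\bibitem{lugosi} G.~Lugosi, J.~Truszkowski, V.~Velona, and P.~Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. arXiv:1906.09501, 2019.

\bibitem{semple} C.~Semple and M.~Steel. \emph{Phylogenetics}. Oxford University Press, 2003.

\bibitem{trek} S.~Sullivant, K.~Talaska, and J.~Draisma. Trek separation for Gaussian graphical models. \emph{The Annals of Statistics}, 38(3):1665--1685, 2010.

\bibitem{tandon} A.~Tandon, A.~H. Yuan, and V.~Y.~F. Tan. SGA: A robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917, 2021.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{zahin} A.~Zahin, R.~Anguluri, L.~Sankar, O.~Kosut, and G.~Dasarathy. Robust model selection of Gaussian graphical models. \emph{Transactions on Machine Learning Research}, 2025. Our numbering and comments refer to the text at arXiv:2211.05690.
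\end{thebibliography}

\appendix

\section{Algorithmic Details}\label{app:algo}

Section~\ref{sec:algo} departs from the listing in \cite[Appendix A]{zahin} in three ways. Under Assumption~\ref{ass:anc}, only the first affects the output. Nothing in this appendix is used in the proofs.

\medskip
\noindent\textbf{Medians in place of the mode.} The listing takes the most frequent entry of $M^{UW}$ as the distance between two hidden ancestors. This must be changed. Consider the tree with edges $r1,\,r2,\,rs,\,s3,\,sq,\,q4$ and noise at every vertex. For $U=\{r,1,q\}\in\cV_r$ and $W=\{s,3,2\}\in\cV_s$, in the order written,
\[
M^{UW}=\delta_{rs}\begin{pmatrix}1&1&-1\\1&1&-1\\-1&-1&-1\end{pmatrix}.
\]
The mode is $-\delta_{rs}$. If the other distances are computed correctly, the leaf $3$ then fails the published leaf cluster test at each of $r,s,q$, and is treated as part of an internal block. The median of the row medians is $\delta_{rs}$.

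\medskip
\noindent\textbf{Observed ancestors.} The listing treats an ancestor $a$ with $D_{aa}=0$ separately and keeps its name. This amounts to choosing the candidate $a^e$ in Step 4.

\medskip
\noindent\textbf{Assembly.} The listing makes one block from the non-cut vertices of each cluster and its ancestors. We work with linked pairs, which also handles several blocks in one leaf cluster and blocks that consist of cut vertices. To see that the outputs agree under Assumption~\ref{ass:anc}, apply Proposition~\ref{prop:scope}. A biconnected graph has no ancestors, and its single cluster is read as a single block. In a tree, both versions put $a^e$ and the copies of the leaves at $a$ into $L_a$, and there are no other clusters. The published non-cut test compares triplets with two members in $L_a$. These all lie in $\cV_a$, so by Lemma~\ref{lem:tia} every member is kept as a candidate. Both versions then attach the unchosen candidates to $a$ and join the linked ancestors.

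\section{Theory: Correctness of \nomad{}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $S\in\cV_r$. By \eqref{eq:markov}, each $y\in S$ has $\delta_y^S=\delta_{ry}$, and so $d_y^S=\ell_r(y)$. Any branch at $r$ contains at most one member of $S$. Hence \eqref{eq:markov} and \eqref{eq:noise} give the \emph{majority identity}: for every $x\in V$,
\begin{equation}\label{eq:majority}
d_{xy}-d_y^S=\ell_r(x)\qquad\text{for at least two }y\in S.
\end{equation}

\begin{lemma}[Separation test]\label{lem:sep}
We have $\delta_{xy}=\delta_{xr}+\delta_{ry}$ if and only if $r$ separates $x$ and $y$.
\end{lemma}

\begin{proof}
One direction is \eqref{eq:markov}. The other is immediate unless $x,y,r$ are distinct. In that case $U=\{x,y,r\}$ has $\delta_x^U=\delta_{xr}$ and $\delta_r^U=0$. By Assumption~\ref{ass:anc}(ii), $U$ has an ancestor $s$. Then $\delta_{sr}=\delta_r^U=0$, so $s=r$.
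\end{proof}

\begin{lemma}[TIA test]\label{lem:tia}
If one of two distinct triplets $U,W$ lies in $\cV_r$, then $\mathrm{TIA}(U,W)$ passes if and only if the other lies in $\cV_r$.
\end{lemma}

\begin{proof}
If both lie in $\cV_r$, then \eqref{eq:majority} with $S=W$ gives two zeros in each row.

Conversely, suppose the test passes, so that $M^{UW}$ has at least six zeros. Call the two triplets $S\in\cV_r$ and $T$, and put $e(x)=\ell_r(x)-d_x^T$ for $x\in T$. For distinct $x,y\in T$ we have $e(x)+e(y)=\delta_{xr}+\delta_{ry}-\delta_{xy}$, so by Lemma~\ref{lem:sep},
\begin{equation}\label{eq:e}
e(x)+e(y)=0\iff\text{$x$ and $y$ lie in different branches at $r$.}
\end{equation}
By \eqref{eq:majority}, the row or column indexed by $x\in T$ has two entries equal to $e(x)$. It therefore has at most one zero if $e(x)\ne0$. Since $1+1+3<6$, the function $e$ vanishes at two members of $T$, and by \eqref{eq:e} these lie in different branches. The third member lies in a different branch from one of them, so $e$ vanishes there too. Now \eqref{eq:e} gives $T\in\cV_r$.
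\end{proof}

\begin{lemma}[Ancestors and distances]\label{lem:dist}
Step 1 keeps exactly the collections $\cV_r$, $r\in A$, and Step 2 returns the true distances $\ell_r(x)$ and $\delta_{rs}$.
\end{lemma}

\begin{proof}
Two non-star triplets fail the test, because each entry with $x\neq y$ equals $\delta_{xy}-\delta_x^U-\delta_y^W$, which is nonzero by Assumption~\ref{ass:anc}(i). By Lemma~\ref{lem:tia}, the collection of $U$ is therefore $\cV_r$ if $U\in\cV_r$, and $\{U\}$ if $U$ is non-star.

A cut vertex $r$ has at least three branches, so every vertex $x$ belongs to some $U\in\cV_r$, and $d_x^U=\ell_r(x)$. Since $p\ge4$, this also shows that $|\cV_r|>1$.

Finally, let $U\in\cV_r$ and $W\in\cV_s$. By \eqref{eq:majority}, row $x$ of $M^{UW}$ has median $\ell_s(x)-\ell_r(x)$. This equals $\delta_{rs}$ for the two or more $x\in U$ that $r$ separates from $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
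By Lemma~\ref{lem:dist}, the points are the copies $x^e$ and the cut vertices, with their true distances. The terms $\nu_x$ cancel in the test of Step 3. So, by Lemma~\ref{lem:sep}, two points are linked exactly when no ancestor different from both separates their underlying vertices.

For $a\in A$, the point $a^e$ is thus linked to $a$ and to nothing else. The remaining points represent each vertex of $G$ once. By Fact~\ref{fact:tree}, two of them are linked exactly when they share a block. The graph of links is therefore $\overline G$ with an extra leaf $a^e$ attached to each $a\in A$.

An observed copy linked to a member of $L_a$ comes from a non-cut vertex of the same block, so it also lies in $L_a$. Hence the candidates for $a$ are the observed copies linked to $a$ alone. These are $a^e$ and the copies of the leaves of $G$ adjacent to $a$.

Choosing $a^e$ removes the extra leaf and restores the name $a$. Choosing the copy of a leaf $v$ gives the ancestor the name $v$, while the extra leaf, named $a$, takes the place of $v$. The chosen leaves form a remote set $R$, and $H=\overline{G_R}$. Thus $H$ has the same blocks as $G_R$.
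\end{proof}

\subsection{Proofs of Proposition~\ref{prop:scope} and Theorem~\ref{thm:generic}}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
Otherwise some non-trivial block $B$ contains a cut vertex $c$. Take distinct $x,y\in B\setminus\{c\}$, and take $c'\ne c$ in another block containing $c$. The triplets $U=\{x,y,c\}$ and $W=\{x,y,c'\}$ both have median $B$ in the block tree, so they are non-star. Since $c$ separates $c'$ from $x$ and $y$, \eqref{eq:markov} gives $\delta_y^W=\delta_y^U$. Hence $\delta_x^U+\delta_y^W=\delta_{xy}$, contrary to (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\emph{Correctness.} Assumption~\ref{ass:block}(a) supplies Lemma~\ref{lem:sep}. The only other use of Assumption~\ref{ass:anc} in Appendix~\ref{app:main} was to reject pairs of non-star triplets. It therefore suffices to show that exactly the star triplets pass the screen. By \eqref{eq:majority}, a triplet in $\cV_r$ passes, with $f=\ell_r$ and $v=r$.

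Let $W$ be non-star, so that its median in the block tree is a block $B$. Let $x'\in B$ be the last vertex on the tree path from $x$ to $B$, and put $h(x)=\ell_{x'}(x)$. The map $x\mapsto x'$ is injective on $W$, and \eqref{eq:markov} gives
\begin{equation}\label{eq:gate}
d_{xy}=h(x)+\delta_{x'y'}+h(y)\qquad\text{whenever }x'\ne y'.
\end{equation}

If $|B|\ge4$, take $x\in B$ outside the image of $W$. If (S1) held at $x$, we could write $W=\{w,y,z\}$ with
\[
d_{xy}-d_{xz}=d_y^W-d_z^W=d_{wy}-d_{wz}.
\]
By \eqref{eq:gate}, this says $\delta_{xy'}-\delta_{xz'}=\delta_{w'y'}-\delta_{w'z'}$, contrary to (b).

If $|B|=3$, then \eqref{eq:gate} gives $f(x)=h(x)+\delta_{x'}^B$ for every $x$. Given $v$, let $c=v'$. Since $c$ is a cut vertex, there is $x\ne v$ with $x'=c$ and $c\in\{v,x\}$. Then
\[
d_{vx}=h(v)+h(x)=f(v)+f(x)-2\delta_c^B.
\]
By (a), $\delta_c^B\neq0$, so (S2) fails.

\emph{Genericity.} The entries of $\Sigma$ are rational functions of $K$. They are all positive when $K$ is the identity minus a small positive multiple of the adjacency matrix. In particular, they are nonzero almost everywhere.

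A failure of (a) or (b) means $P=\pm Q$, where $P-Q$ is the expansion of the minor $\det\Sigma_{I,J}$. Here $(I,J)=(\{x,r\},\{y,r\})$ in case (a), and $(I,J)=(\{x,w\},\{y,z\})$ in case (b). In neither case does a single vertex meet all paths from $I$ to $J$. By \cite[Theorem 2.15]{trek}, the generic rank of $\Sigma_{I,J}$ is the least size of a vertex set meeting all such paths. So $P-Q$ is not identically zero. Neither is $P+Q$, by the positive example above. Each of these finitely many rational functions therefore vanishes only on a null set.
\end{proof}

\section{Sample Complexity Result}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Rescale $\mathbf Y$ to unit variances, which changes neither $d$ nor $\widehat d$. By Bernstein's inequality for products of Gaussians \cite[Sections 2.7--2.8]{vershynin}, an empirical second moment errs by more than $u\in(0,1]$ with probability at most $2e^{-cnu^2}$, where $c>0$ is absolute. Take $u=\rho_{\min}\epsilon/192$. For large enough $C$, a union bound shows that all errors are at most $u$ with probability at least $1-\tau$. We work on this event.

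Since $|\log(1+t)|\le2|t|$ for $|t|\le\frac12$, each $\widehat d_{xy}$ errs by at most $4u/\rho_{\min}=\epsilon/48$. The estimates of $d_x^U$, of the entries of $M^{UW}$, and of their medians then err by at most $\epsilon/12$. Each tested difference errs by at most $\epsilon/4$. A test therefore accepts if its population difference is zero, and rejects if that difference exceeds $\epsilon/2$ in absolute value. Margin (a) supplies Lemma~\ref{lem:sep} and margin (b) supplies Assumption~\ref{ass:anc}(i), so the population run is correct. It remains to check that the outcomes of Steps 1 and 3 are unchanged.

\emph{Step 1.} Two triplets in the same $\cV_r$ pass, and two non-star triplets fail by (b). Suppose $S\in\cV_r$ and $T$ pass, in either order. Then six entries of their population matrix have absolute value at most $\epsilon/2$. The count in Lemma~\ref{lem:tia} gives $|e|\le\epsilon/2$ at two members of $T$, and by (a) these lie in different branches. By \eqref{eq:e}, $|e|\le\epsilon/2$ at the third member too. Applying (a) again gives $T\in\cV_r$.

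\emph{Step 3.} The population differences have the form $\delta_{xy}-\delta_{xr}-\delta_{ry}$. For $x\ne y$, they are zero or exceed $\epsilon$ in absolute value. The case $x=y$ arises for the points $a$ and $a^e$ with $r\ne a$, where the difference is $-2\delta_{ar}$. This equals $\delta_{wa}-\delta_{wr}-\delta_{ra}$ for any $w\ne a$ that the cut vertex $a$ separates from $r$, so it too exceeds $\epsilon$ in absolute value.
\end{proof}

\section{Identifiability Result}\label{app:ident}

\begin{proof}[Proof of Proposition~\ref{prop:triangle}]
As in the non-identifiability arguments of \cite{katiyar,zahin}, we move variance between the signal and the noise. Let $e_v$ be the coordinate vector of $v$. The only neighbors of $v$ are $a$ and $b$, so $k=Ke_v$ is supported on $\{v,a,b\}$. Put
\[
\lambda=-\frac{K_{ab}}{K_{av}K_{bv}}>0,\qquad K'=K+\lambda kk^{\top}.
\]
Then $K'$ is positive definite and $K'_{ab}=0$. The entries at $\{a,v\}$ and $\{b,v\}$ are multiplied by $1+\lambda K_{vv}$, and all other off-diagonal entries are unchanged. So the graph of $K'$ is $G$ without the edge $\{a,b\}$. It has fewer non-trivial blocks than $G$ and hence is not in $[G]$. By the Sherman--Morrison formula,
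\[
\Sigma+D=(K')^{-1}+\Bigl(D+\frac{\lambda}{1+\lambda K_{vv}}\,e_ve_v^{\top}\Bigr),
\]
and the matrix in parentheses is diagonal and nonnegative.
\end{proof}

\end{document}
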